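\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{LZ}{Li--Zheng theorem (in Feldman's form)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}
\renewcommand{\labelenumi}{\rm(\Roman{enumi})}

\title{The Li--Zheng theorem for an arbitrary number\\ of common components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Let $\xi_0,\dots,\xi_{n+1}$ be independent real-valued random variables with
nonvanishing characteristic functions, and let $\xi_1,\dots,\xi_n$ be identically
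distributed. Put $L_1=\xi_0+a_1\xi_1+\dots+a_n\xi_n$ and
$L_2=b_1\xi_1+\dots+b_n\xi_n+\xi_{n+1}$, with known nonzero coefficients. For $n=2$,
Li and Zheng gave conditions under which the distribution of $(L_1,L_2)$ determines
the distributions of all $\xi_j$ up to shift, and Feldman removed their moment
assumption. We find necessary and sufficient conditions on the coefficients for
every $n$ and for every prescribed order $\rho\ge0$ of finite absolute moments.
In contrast to the case $n=2$, for $n=3$ every positive number occurs as the exact
order of moments required. The result follows from a criterion for any number of
linear forms and any prescribed pattern of identically distributed variables.
For the two forms above we also obtain necessary and sufficient conditions, for every
$n$, over the $p$-adic numbers, the integers modulo an odd prime, and the discrete
field of rational numbers. There the characteristic functions are assumed not to
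vanish on the corresponding character group.

\section{Introduction}

Kotlarski's lemma \cite{K} recovers the distributions of three independent random
variables with nonvanishing characteristic functions, up to shift, from two linear
forms which share one of the variables. When more variables are shared, this is no
longer possible. For pairwise nonproportional pairs of coefficients, C.R.~Rao
\cite{Rao} showed that the characteristic functions are determined up to
exponentials of polynomials. S.~Li and X.~Zheng \cite{LZ} observed that uniqueness
can be restored for two common components if they are identically distributed. They
assumed finite second moments. G.~Feldman \cite[Theorem 2.1]{F} proved their theorem
without this assumption.

\begin{LZ}
Suppose that $\xi_0,\xi_1,\xi_2,\xi_3$ are independent and real-valued, their
characteristic functions have no zeros, and $\xi_1,\xi_2$ have the same
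distribution. If the nonzero numbers $a_j,b_j$ satisfy $a_1b_1+a_2b_2\ne0$ and
$(a_1,b_1)\ne(-a_2,-b_2)$, then the joint distribution of
$\xi_0+a_1\xi_1+a_2\xi_2$ and $b_1\xi_1+b_2\xi_2+\xi_3$ determines the distribution
of each $\xi_j$ up to shift.
\end{LZ}

We study the forms
\begin{equation}\label{forms}
L_1=\xi_0+\sum_{j=1}^na_j\xi_j,\qquad L_2=\sum_{j=1}^nb_j\xi_j+\xi_{n+1}
\end{equation}
for arbitrary $n\ge1$. Whenever we refer to (\ref{forms}), we assume that
\emph{the coefficients are nonzero, all $\xi_j$ are independent and have nonvanishing
characteristic functions, and $\xi_1,\dots,\xi_n$ are identically distributed}. We say
that the forms \emph{determine the distributions up to shift} if, for any two
collections $(\xi_j)$ and $(\eta_j)$ which satisfy these assumptions and give the same
joint distribution of the forms, the distribution of each $\eta_j$ is a shift of that
of $\xi_j$. This is a property of the coefficients.

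The following notation is used for all the fields considered below. Let
$c_1,\dots,c_m$ be the distinct values of $b_j/a_j$, and put
$$
I_k=\{j: b_j=c_ka_j\},\qquad A_k(\omega)=\sum_{j\in I_k}\omega(a_j),\qquad
T_k\varphi(y)=\sum_{j\in I_k}\varphi(a_jy),
$$
where $\omega$ and $\varphi$ are functions on the field. For an integer $d\ge2$
consider the condition
\begin{equation}\tag{$M_d$}
\sum_{j=1}^na_j^{d-h}b_j^h\ne0\quad\text{for at least one }h\in\{1,\dots,d-1\}.
\end{equation}
The first hypothesis of Li and Zheng is $(M_2)$. We shall see that the second one is
the simplest case of a condition on the common zeros of the sums $A_k(\omega)$, where
$\omega$ runs over multiplicative functions.

Both kinds of conditions have predecessors. Algebraic conditions under which linear
forms determine moments were studied by G.J.~Sz\'ekely and C.R.~Rao \cite{SR}. The use
of zeros of sums such as $\sum|a_j|^s$ goes back to Yu.V.~Linnik's work on identically
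distributed linear forms, see \cite[Chapter 2]{KLR}. D.~Belomestny \cite{B1,B2}
studied recovery from \emph{one} linear form of identically distributed variables with
\emph{positive} coefficients and obtained necessary and sufficient conditions; we claim
no novelty for that special case. A related condition for tails of weighted sums is
found in \cite{JMRS}. Relaxing the assumption that the characteristic functions do not
vanish is a different question, see, e.g., \cite{EW}, and we do not consider it.

The paper is organized as follows. In Section 2 we find all real coefficients for
which the forms (\ref{forms}) determine the distributions up to shift, either without
moment assumptions or with a finite absolute moment of a given order
(Theorem \ref{main}). We deduce this from a criterion for any number of forms and
any number of groups of identically distributed variables (Theorem \ref{general}).
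In Section 3 we solve the problem for the forms (\ref{forms}) over $\Q_p$. Complex
multiplicative functions do not suffice there, and the answer involves functions with
values in non-Archimedean local fields as well. Section 4 gives the answer for the
integers modulo an odd prime and for the discrete field $\Q$. These are the four fields
for which the case $n=2$ was treated in \cite{F}.

\section{Real-valued random variables}

For $\rho\ge0$ let $\mathcal P_\rho$ be the class of distributions $\mu$ on $\R$ such
that the characteristic function $\hat\mu$ has no zeros and
$\int|x|^\rho d\mu(x)<\infty$. Thus no moments are required in $\mathcal P_0$.
Determination \emph{in $\mathcal P_\rho$} means that the distributions of both
collections are taken from this class. For $s\in\C$ and $\eps\in\{0,1\}$ put
$$
\omega_{s,\eps}(y)=|y|^s(\sgn y)^\eps\quad(y\ne0),\qquad\omega_{s,\eps}(0)=0.
$$

\begin{theorem}\label{main}
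Let $\rho\ge0$. The forms {\rm(\ref{forms})} with real coefficients determine the
distributions up to shift in $\mathcal P_\rho$ if and only if the following conditions
hold:
\begin{enumerate}
\item $(M_d)$ holds for all $d\ge2$;
\item neither the functions $\sum_{j\in I_k}|a_j|^s$, $k=1,\dots,m$, nor the functions
$\sum_{j\in I_k}|a_j|^s\sgn a_j$, $k=1,\dots,m$, have a common zero in the half-plane
$\re s>\rho$.
\end{enumerate}
If {\rm(II)} holds, it suffices to check {\rm(I)} for $d\le\max(m,\rho)$.
\end{theorem}

To state the more general result, consider independent random variables
$\xi_1,\dots,\xi_N$ and a partition of $\{1,\dots,N\}$ into nonempty sets
$J_1,\dots,J_q$. Assume that all $\xi_j$ with $j\in J_t$ have the same distribution
$\mu_t$. Let
\begin{equation}\label{genforms}
L_h=\sum_{j=1}^N\beta_{hj}\xi_j,\quad h=1,\dots,r,
\end{equation}
and assume that each functional $\lambda_j(u)=\sum_h\beta_{hj}u_h$ on $\R^r$ is nonzero.
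Determination up to shift is defined as before, with the same partition for both
collections. Group the proportional functionals: write $\lambda_j=\alpha_je_k$ for
$j\in Z_k$, where the functionals $e_k$ are pairwise nonproportional. Let $D_\eps(s)$
be the matrix with $q$ columns and entries
$$
D_\eps(s)_{kt}=\sum_{j\in Z_k\cap J_t}\omega_{s,\eps}(\alpha_j).
$$
For a function $\varphi$ on $\R$ put
$S_t[\varphi](u)=\sum_{j\in J_t}\varphi(\lambda_j(u))$. The function $y\ln|y|$ is
taken to be zero at $y=0$.

\begin{theorem}\label{general}
Let $\rho\ge0$. The forms {\rm(\ref{genforms})} determine $\mu_1,\dots,\mu_q$ up to
shift in $\mathcal P_\rho$ if and only if the following conditions hold:
\begin{enumerate}
\item[\rm(A)] for every integer $d\ge2$ the polynomials $S_1[y^d],\dots,S_q[y^d]$ are
linearly independent;
\item[\rm(B)] $D_\eps(s)$ has rank $q$ whenever $\re s>\rho$, $\eps\in\{0,1\}$, and
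$(s,\eps)\ne(1,1)$;
\item[\rm(C)] if $\rho<1$, then the identity $\sum_tS_t[z_ty\ln|y|+w_ty]\equiv0$ with
$z,w\in\R^q$ implies $z=0$.
\end{enumerate}
\end{theorem}

For the necessity we have to realize solutions of a functional equation by probability
distributions, although these solutions may grow rapidly. The next lemma does this.
It is in the spirit of the work of I.Z.~Ruzsa and G.J.~Sz\'ekely on convolution
quotients of nonnegative functions \cite{RS}.

\begin{lemma}\label{real}
Let $\sigma>\rho\ge0$. Let $\psi$ be continuous on $\R$ and infinitely differentiable
outside zero, with $\psi(0)=0$ and $\psi(-y)=\overline{\psi(y)}$. Assume that either
$\psi$ is a polynomial, or
\begin{equation}\label{symbol}
|\psi^{(l)}(y)|\le C_l|y|^{\sigma-l},\quad 0<|y|\le1,\ l=0,1,2,\dots
\end{equation}
Then there are $\mu,\nu\in\mathcal P_\rho$ such that $\hat\nu=e^\psi\hat\mu$.
\end{lemma}

\begin{proof}
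1. Put $f=e^\psi$ and $w(x)=(1+|x|)^{-1-\sigma}$. We write $P\asymp w$ if $P/w$ lies
between two positive constants. Note that $w*w\asymp w$. Take a nonzero even Schwartz
function $\kappa\ge0$ such that $\hat\kappa$ is nonnegative and supported in $[-1,1]$;
for $\hat\kappa$ one can take the convolution square of an even nonnegative bump
function. Let $P_1$ be the probability density proportional to $w*w*\kappa$. Then
$P_1\asymp w$, and $\hat P_1$ is nonnegative and supported in $[-1,1]$.

Let $\theta$ be a smooth even real function, equal to $1$ on $[-1,1]$ and supported in
$[-2,2]$. For $0<\delta\le1/2$ put $g_\delta(y)=\theta(y)(f(\delta y)-1)$. The inverse
Fourier transform $k_\delta$ of $g_\delta$ is real. We claim that
\begin{equation}\label{small}
\sup_x|k_\delta(x)|/w(x)\to0\quad\text{as }\delta\to0.
\end{equation}
If $\psi$ is a polynomial, then $g_\delta\to0$ in the Schwartz space, and
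(\ref{small}) follows. If (\ref{symbol}) holds, then
$|g_\delta^{(l)}(y)|\le C_l'\delta^\sigma|y|^{\sigma-l}$ for $y\ne0$. In particular,
$k_\delta=O(\delta^\sigma)$ uniformly. For $|x|\ge1$ write
$$
g_\delta(y)=g_\delta(y)\theta(xy)+g_\delta(y)(1-\theta(xy)).
$$
The first term has $L^1$ norm $O(\delta^\sigma|x|^{-1-\sigma})$. In the Fourier integral
of the second term we integrate by parts $l>\sigma+1$ times and obtain the bound
$$
C\delta^\sigma|x|^{-l}\int_{|y|\ge1/|x|}|y|^{\sigma-l}dy
=O(\delta^\sigma|x|^{-1-\sigma}).
$$
This proves (\ref{small}).

Fix $\delta$ so small that $|k_\delta*P_1|\le P_1/2$, and put $Q_1=P_1+k_\delta*P_1$.
Then $\hat Q_1(y)=f(\delta y)\hat P_1(y)$. Hence $P(x)=\delta P_1(\delta x)$ and
$Q(x)=\delta Q_1(\delta x)$ are probability densities with
$$
P\asymp w,\qquad Q\asymp w,\qquad\hat P\ge0,\qquad\hat Q=f\hat P.
$$

2. It remains to remove the zeros of $\hat P$. Choose smooth even functions
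$\phi_l\ge0$, $l\ge1$, with compact supports in $\R\setminus\{0\}$, such that at each
$y\ne0$ at least one of them is positive. The inverse Fourier transforms $U_l$ of
$\phi_l$ and $V_l$ of $f\phi_l$ are real Schwartz functions with zero integral.
Multiplying $\phi_l$ by a small positive number, we can assume that
$|U_l|\le2^{-l}P$ and $|V_l|\le2^{-l}Q$. Then $P+\sum U_l$ and $Q+\sum V_l$ are
probability densities bounded by a multiple of $w$. The corresponding distributions
satisfy $\hat\mu=\hat P+\sum\phi_l>0$ and $\hat\nu=f\hat\mu$. They belong to
$\mathcal P_\rho$ because $\sigma>\rho$.
\end{proof}

For the sufficiency we continue a one-sided Mellin transform to the whole plane. This
device is familiar from Linnik's work and from the theory of mean periodic functions
\cite{Ka}. We use two classical results, see \cite{Le}. By Lindel\"of's theorem, an
entire quotient of two entire functions of exponential type is of exponential type.
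By the Paley--Wiener theorem, if the Fourier transform of a function in $L^2(\R)$
extends to an entire function of exponential type, then the function vanishes almost
everywhere outside a bounded interval.

\begin{proof}[Proof of Theorem \ref{general}]
1. Let $\mu_t,\nu_t\in\mathcal P_\rho$, and let $\psi_t$ be the continuous logarithm of
$\hat\nu_t/\hat\mu_t$ with $\psi_t(0)=0$. Then $\psi_t(-y)=\overline{\psi_t(y)}$. The
characteristic function of $(L_1,\dots,L_r)$ is
$\prod_t\prod_{j\in J_t}\hat\mu_t(\lambda_j(u))$. Since $\R^r$ is connected, the two
collections give the same joint distribution if and only if
\begin{equation}\label{eq}
\sum_{t=1}^qS_t[\psi_t](u)=0,\quad u\in\R^r.
\end{equation}
Also, $\nu_t$ is a shift of $\mu_t$ if and only if $\psi_t$ is linear. We shall use the
identity
\begin{equation}\label{matrix}
\sum_tz_tS_t[\omega_{s,\eps}](u)=\sum_k(D_\eps(s)z)_k\,\omega_{s,\eps}(e_k(u)),
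\quad z\in\C^q.
\end{equation}

2. \emph{Necessity.} If (A) fails, then $\psi_t(y)=z_t(iy)^d$ is a solution of
(\ref{eq}) for some $d\ge2$ and some nonzero $z\in\R^q$.

If (B) fails, take $z\in\C^q$ such that $D_\eps(s)z=0$ and $z_{t_0}=1$ for some $t_0$.
By (\ref{matrix}), the functions $\psi_t=i^\eps\re(z_t\omega_{s,\eps})$ solve
(\ref{eq}). They satisfy (\ref{symbol}) with $\sigma=\re s$, and $\psi_{t_0}$ is not
linear because $(s,\eps)\ne(1,1)$.

If (C) fails, take $\psi_t(y)=i(z_ty\ln|y|+w_ty)$ with $z\ne0$. Here (\ref{symbol})
holds for any $\sigma\in(\rho,1)$.

In each case Lemma \ref{real}, applied to every $\psi_t$, gives two collections in
$\mathcal P_\rho$ with the same joint distribution of the forms, and some $\nu_t$ is not
a shift of $\mu_t$.

\smallskip
3. \emph{Sufficiency.} Assume (A)--(C), and let (\ref{eq}) hold. The Taylor expansion of
a characteristic function with a finite absolute moment of order $\rho$ gives
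$$
\psi_t(y)=\sum_{1\le d\le\rho}z_{td}y^d+o(|y|^\rho),\quad y\to0.
$$
Replacing $u$ by $xu$ in (\ref{eq}) and letting $x\to0$, we get
$\sum_tz_{td}S_t[y^d]=0$ for each $d\le\rho$. By (A), $z_{td}=0$ for $d\ge2$. The linear
terms, if present, solve (\ref{eq}) and can be subtracted. The even and odd parts of a
solution are solutions too. So it suffices to prove that a continuous solution
$(\varphi_t)$ of (\ref{eq}) satisfying
\begin{equation}\label{parity}
\varphi_t(-y)=(-1)^\eps\varphi_t(y),\qquad\varphi_t(y)=o(|y|^\rho)\quad(y\to0)
\end{equation}
consists of linear functions.

\smallskip
4. We first show that the functions $S_t[\omega_{s,\eps}]$, $t=1,\dots,q$, are linearly
independent if $\re s>\rho$ and $(s,\eps)\ne(1,1)$. If $\omega_{s,\eps}$ is a polynomial,
this is (A). Otherwise, by homogeneity, $\omega_{s,\eps}$ is not infinitely
differentiable near zero. Suppose that the left-hand side of (\ref{matrix}) vanishes.
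For each $k$ there is a point where $e_k$ vanishes and the other $e_l$ do not. Near this
point all the other terms on the right are smooth, and hence $(D_\eps(s)z)_k=0$.
By (B), $z=0$.

Now put
$$
G_t(s)=\int_0^1\varphi_t(x)x^{-s-1}dx.
$$
These functions are holomorphic for $\re s<\rho$. For real $a\ne0$ we have
$$
\int_0^1\varphi_t(ax)x^{-s-1}dx
=\omega_{s,\eps}(a)\Big(G_t(s)+\int_1^{|a|}\varphi_t(x)x^{-s-1}dx\Big).
$$
Therefore (\ref{eq}) implies that for every $u\in\R^r$
\begin{equation}\label{mellin}
\sum_tS_t[\omega_{s,\eps}](u)\,G_t(s)=H_u(s),
\end{equation}
where $H_u$ is an entire function of exponential type.

Let $\re s_0>\rho$ and $(s_0,\eps)\ne(1,1)$. By the linear independence, there are points
$u^{(1)},\dots,u^{(q)}$ such that
$$
\Delta(s)=\det\big(S_t[\omega_{s,\eps}](u^{(h)})\big)_{h,t=1}^q
$$
does not vanish at $s_0$. By Cramer's rule, $\Delta G_t$ extends to an entire function of
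exponential type. Thus $G_t$ has a meromorphic continuation to $\C$, which is holomorphic
at $s_0$. The continuation is unique, so it is holomorphic at all such points $s_0$, and
(\ref{mellin}) remains valid for it. By (\ref{parity}), for real $\tau$ we have
$$
|G_t(\rho-\delta+i\tau)|\le\int_0^1|\varphi_t(x)|x^{-\rho}x^{\delta-1}dx=o(1/\delta),
\quad\delta\downarrow0.
$$
Hence there are no poles on the line $\re s=\rho$ either. The only possible pole is
$s=1$, and it can occur only if $\eps=1$ and $\rho<1$.

\smallskip
5. Suppose that this pole occurs, and let $h$ be its largest order among the $G_t$. Write
$$
G_t(s)=z_t(s-1)^{-h}+w_t(s-1)^{1-h}+\cdots,\quad z\ne0.
$$
We have $\omega_{s,1}(y)=y+(s-1)y\ln|y|+\cdots$. If $h\ge2$, the coefficient of
$(s-1)^{1-h}$ in (\ref{mellin}) gives $\sum_tS_t[z_ty\ln|y|+w_ty]=0$. Taking real and
imaginary parts, we get a contradiction with (C). So $h=1$, and the residue in
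(\ref{mellin}) gives $\sum_tS_t[z_ty]=0$. The functions $\varphi_t(y)+z_ty$ again satisfy
(\ref{eq}) and (\ref{parity}), and their transforms $G_t(s)+z_t/(1-s)$ are entire. We may
therefore assume that all $G_t$ are entire. We shall show that then $\varphi_t=0$.

\smallskip
6. By Lindel\"of's theorem, $G_t$ is of exponential type. Moreover,
$$
G_t(-1+i\tau)=\int_0^\infty\varphi_t(e^{-v})e^{-v}e^{i\tau v}dv
$$
is the Fourier transform of a function in $L^1\cap L^2$. By the Paley--Wiener theorem,
$\varphi_t$ vanishes in a neighborhood of zero.

Take one of the nonzero determinants above and write it as
$\Delta(s)=\sum_l\kappa_l\gamma_l^s$, where $\gamma_1>\gamma_2>\dots>0$ and
$\kappa_l\ne0$. Associate with $\gamma^s$ the operator
$\varphi(x)\mapsto\varphi(\gamma x)$ on functions on $(0,\infty)$. These operators
commute. Equation (\ref{eq}) at the points $xu^{(1)},\dots,xu^{(q)}$ is a square system
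whose coefficients are the operators associated with $S_t[\omega_{s,\eps}](u^{(h)})$.
Multiplying it by the adjugate matrix, we get
$$
\sum_l\kappa_l\varphi_t(\gamma_lx)=0,\quad x>0.
$$
If the sum has one term, then $\varphi_t=0$. Otherwise, if $\varphi_t$ vanishes on
$(0,T)$, then it vanishes on $(0,T\gamma_1/\gamma_2)$, and again $\varphi_t=0$. This
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{general} to the groups $\{0\}$, $\{1,\dots,n\}$, $\{n+1\}$, taking for
the $e_k$ the functionals $u$, $v$, $u+c_1v,\dots,u+c_mv$. Condition (A) says that
$\sum_j(a_ju+b_jv)^d$ is not a linear combination of $u^d$ and $v^d$. This is $(M_d)$.
The rows of $D_\eps(s)$ are
$$
(1,0,0),\qquad(0,0,1),\qquad(0,A_k(\omega_{s,\eps}),0),\quad k=1,\dots,m.
$$
Thus (B) is condition (II) with the point $(s,\eps)=(1,1)$ left out.

This point matters only if $\rho<1$. The sum in (C) equals
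$\sum_k(D_1(1)z)_k\,e_k\ln|e_k|$ plus a linear function of $(u,v)$. If it vanishes, the
smoothness argument of item 4 gives $D_1(1)z=0$. So (C) holds if some
$A_k(\omega_{1,1})$ is nonzero. If all of them are zero, then for $z=(0,1,0)$ and $w=0$
the sum is linear. It can be cancelled by the choice of $w_1$ and $w_3$, so (C) fails.
Hence (B) and (C) together are equivalent to (II).

Finally, $\sum_ja_j^{d-h}b_j^h=\sum_kc_k^hA_k(y^d)$. For $d>m$ the Vandermonde
determinant shows that $(M_d)$ holds if and only if some $A_k(y^d)$ is nonzero. If also
$d>\rho$, this follows from (II).
\end{proof}

\begin{remark}
Let $n=2$. If $m=2$, then (II) and $(M_d)$, $d>2$, hold automatically, and only $(M_2)$
remains. If $m=1$, the sums in (II) are $|a_1|^s\pm|a_2|^s$ up to sign. They have no
zeros with $\re s>0$ unless $a_1=-a_2$, in which case the second sum vanishes identically.
Thus for $n=2$ the criterion does not depend on $\rho$ and coincides with the hypotheses
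of the Li--Zheng theorem.
\end{remark}

\begin{remark}
For $n=3$ moments can no longer be omitted. Let $\rho_0>0$ and $\alpha=2^{-1/\rho_0}$,
and take $(a_1,a_2,a_3)=(b_1,b_2,b_3)=(1,\alpha,\alpha)$. Condition (I) holds, and both
sums in (II) equal $1+2\alpha^s$. This function has zeros, all of them on the line
$\re s=\rho_0$. So the forms determine the distributions up to shift in $\mathcal P_\rho$
if and only if $\rho\ge\rho_0$.

Only \emph{common} zeros matter. Let $n=6$, $c_1=1$, $c_2=2$, and let the $a_j$ be
$2,1,1$ on $I_1$ and $3,1,1$ on $I_2$. Each of the functions $2^s+2$ and $3^s+2$ has zeros
with $\re s>0$, but they lie on different vertical lines. These forms determine the
distributions up to shift in $\mathcal P_0$.
\end{remark}

For three common components the criterion takes an elementary form.

\begin{corollary}
Let $n=3$ and $|a_1|\ge|a_2|\ge|a_3|$. The real forms {\rm(\ref{forms})} determine the
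distributions up to shift in $\mathcal P_0$ exactly in the following cases:
\begin{enumerate}
\item $m=3$, $\sum a_jb_j\ne0$, and $(\sum a_j^2b_j,\sum a_jb_j^2)\ne(0,0)$;
\item $m=2$ and $\sum a_jb_j\ne0$;
\item $m=1$, and either $|a_1|=|a_2|$ or $a_2^2=a_1a_3$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $m\ge2$, some $I_k$ has one element, so only the conditions $(M_d)$, $d\le m$, remain.
Let $m=1$. Then only condition (II) of Theorem \ref{main} has to be checked, and we may
assume that $a_1=1$. Put $\alpha=|a_2|$ and $\beta=|a_3|$. If $\alpha=1$, the sums have the
form $2\pm\beta^s$ or $\pm\beta^s$ and have no zeros with $\re s>0$.

Let $\alpha<1$, and suppose that $E(s)=1+\alpha^s+\beta^s$ has no zeros with $\re s>0$.
Then $\beta<\alpha$. If $\ln\beta/\ln\alpha$ were irrational, then by Kronecker's theorem
$1-\alpha^s-\beta^s$ would be a locally uniform limit of vertical translates of $E$. This
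function has a positive zero, contrary to Hurwitz's theorem. So $E=1+z^h+z^l$, where
$0<h<l$ are integers and $z=\alpha^{s/h}$ runs over the punctured unit disc. The product
of the roots has modulus $1$, so all the roots lie on the unit circle. The polynomial is
then reciprocal, whence $l=2h$ and $\beta=\alpha^2$.

Conversely, for $\beta=\alpha^2$ and $\zeta=\alpha^s$ the two sums are $1+\zeta+\zeta^2$
and $1\pm\zeta+\zeta^2\sgn a_3$. Both are free of zeros in $|\zeta|<1$ if and only if
$a_3>0$.
\end{proof}

\section{Random variables with values in the field of $p$-adic numbers}

Fix a character $\chi$ of $\Q_p$ with kernel $\Z_p$, and write
$\hat\mu(y)=\int\chi(xy)d\mu(x)$. Let $U$ be the group of units of $\Z_p$, and put
$B_h=p^h\Z_p$. By a non-Archimedean local field we mean a finite extension of $\Q_\ell$ or
of $\mathbb F_\ell((X))$, where $\ell$ is any prime.

Call a function $\omega:\Q_p\to K$ \emph{admissible} if it is continuous,
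$\omega(0)=0$, $\omega(1)=1$, $\omega(xy)=\omega(x)\omega(y)$, and either $K=\C$, or $K$
is a non-Archimedean local field and $\omega(-1)=-1$. Thus
$\omega(p^hw)=z^h\theta(w)$ for $w\in U$, where $z\in K$, $0<|z|<1$, and
$\theta:U\to K^*$ is a continuous homomorphism.

\begin{theorem}\label{padic}
The forms {\rm(\ref{forms})} over $\Q_p$ determine the distributions up to shift if and
only if the following conditions hold:
\begin{enumerate}
\item $(M_d)$ holds for all odd $d\ge3$;
\item there is no admissible $\omega$ with $A_1(\omega)=\dots=A_m(\omega)=0$.
\end{enumerate}
If {\rm(II)} holds, it suffices to check {\rm(I)} for $d\le m$.
\end{theorem}

We need an analogue of Lemma \ref{real} and a standard fact of commutative algebra.

\begin{lemma}\label{preal}
Let $f:\Q_p\to\C^*$ satisfy $f(0)=1$ and $f(-y)=\overline{f(y)}$. Assume that either $f$ is
locally constant, or $f=\exp(i^\eps\re\omega)$, where $\omega$ is admissible with $K=\C$
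and $\omega(-1)=(-1)^\eps$. Then $f=\hat\nu/\hat\mu$ for some distributions $\mu,\nu$ on
$\Q_p$ with nonvanishing characteristic functions.
\end{lemma}

\begin{proof}
Let $\|g\|$ denote the $L^1$ norm of the inverse Fourier transform of $g$. This norm is
submultiplicative and is invariant under dilations and complex conjugation. If $g$ is
locally constant with compact support, then so is its inverse transform. A complex
admissible $\omega$ is locally constant outside zero, and
$\|\omega1_{p^hU}\|=|\omega(p)|^h\|\omega1_U\|$. Hence $\|\omega1_{B_h}\|\to0$ as
$h\to\infty$. In both cases of the lemma we can therefore fix $h$ such that
$(f-1)1_{B_h}=\hat\kappa$, where $\kappa$ is real and $\int|\kappa|<1/2$.

Put $\lambda(x)=|\kappa(x)|+|\kappa(-x)|$ and $c=1-\int\lambda>0$. Let $w$ be the
probability density with $\hat w=\sum_{l\ge h}2^{h-1-l}1_{B_l}$. It is a mixture of
uniform densities on balls which exhaust $\Q_p$, so it has a positive lower bound on every
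compact set. Put
$$
P=c\sum_{l\ge0}\lambda^{*l}*w,\qquad Q=P+\kappa*P.
$$
Then $P\ge cw$ and $Q\ge P-\lambda*P=cw$. The function $\hat P=c\hat w/(1-\hat\lambda)$ is
positive on $B_h$ and vanishes elsewhere, $\hat P(0)=1$, and $\hat Q=f\hat P$.

For $l<h$ the inverse transforms of $\delta_l1_{p^lU}$ and $\delta_lf1_{p^lU}$ are real and
have zero integral. For small $\delta_l>0$ their absolute values are at most $2^{l-h}cw$.
Adding them, for all $l<h$, to $P$ and $Q$ respectively, we obtain the densities of the
required distributions.
\end{proof}

\begin{lemma}\label{alg}
Let $R$ be a commutative Noetherian ring, complete with respect to an ideal $\mathfrak j$
such that $R/\mathfrak j$ is finite. Let $X\in\mathfrak j$, and let $\mathfrak a$ be an ideal
containing no power of $X$. Then there is a continuous homomorphism from $R$ to a
non-Archimedean local field which vanishes on $\mathfrak a$ but not at $X$.
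\end{lemma}

\begin{proof}
Let $\mathfrak p\supset\mathfrak a$ be maximal among the ideals containing no power of $X$.
It is prime. The domain $R'=R/\mathfrak p$ is complete and semilocal, hence local, and its
residue field is finite. The image of $X$ is a nonzero element of its maximal ideal, and
$R'[1/X]$ is a field. By the Artin--Tate theorem, a Noetherian domain which becomes a field
on inverting one element has dimension at most one \cite[Theorem 146]{Kap}. So $\dim R'=1$.
By Cohen's theorem \cite[Theorem 29.4]{M}, a complete Noetherian local domain is a finite
module over a complete regular local subring with the same residue field. Here this subring
is a discrete valuation ring. Hence the fraction field $K$ of $R'$ is a non-Archimedean
local field. By integrality, $R'$ lies in the valuation ring of $K$, and the maximal ideal
of $R'$ lies in the maximal ideal of that ring. Thus $R\to K$ is continuous.
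\end{proof}

\begin{proof}[Proof of Theorem \ref{padic}]
1. For two collections, let $f_0$, $f$, and $f_{n+1}$ be the ratios of the characteristic
functions corresponding to $\xi_0$, $\xi_1$, and $\xi_{n+1}$. The joint distributions of the
forms coincide if and only if $f_0(u)f_{n+1}(v)\prod_jf(a_ju+b_jv)=1$. Setting $v=0$ and
$u=0$, we see that this is equivalent to the relations
\begin{gather}
f_0(u)=\prod_{j=1}^nf(a_ju)^{-1},\qquad f_{n+1}(v)=\prod_{j=1}^nf(b_jv)^{-1},\label{ends}\\
\prod_{j=1}^nf(a_ju+b_jv)=\prod_{j=1}^nf(a_ju)f(b_jv).\label{mult}
\end{gather}
If $f$ is a character, then so are $f_0$ and $f_{n+1}$. Put
$g_k(y)=\prod_{j\in I_k}f(a_jy)$. Then (\ref{mult}) becomes
\begin{equation}\label{gk}
\prod_{k=1}^mg_k(u+c_kv)=\prod_{k=1}^mg_k(u)g_k(c_kv).
\end{equation}
In particular, it holds if all $g_k$ are characters.

\smallskip
2. \emph{Necessity.} In each of the following cases we give a solution $f$ of (\ref{mult})
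which is not a character. Lemma \ref{preal} applies to $f$ and to the functions defined by
(\ref{ends}), so the distributions are not determined.

If $(M_d)$ fails for an odd $d\ge3$, take $f(y)=\chi(y^d)$.

Now let $\omega$ be admissible with all $A_k(\omega)=0$. If $K=\C$ and
$\omega(-1)=(-1)^\eps$, take $f=\exp(i^\eps\re\omega)$. Then all $g_k$, $f_0$, and $f_{n+1}$
equal $1$. The numbers $\re\omega(p^h)$ tend to zero, and infinitely many of them are
nonzero. So $f$ is not constant near zero and is not a character.

If $K$ is non-Archimedean and $\omega$ is not additive, choose a character $\chi_K$ of the
additive group of $K$ which is nontrivial at some value of
$\omega(x+y)-\omega(x)-\omega(y)$. Take $f=\chi_K\circ\omega$. This function is locally
constant, and all $g_k$ equal $1$.

If $\omega$ is additive, it is an embedding of fields, so $\sum_{j\in I_k}a_j=0$ for all $k$.
The function $y\ord y$, taken to be zero at zero, is continuous and odd. It is not additive,
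since it vanishes at $1$ but not at $p$. Choose $c\in\Q_p$ such that $f(y)=\chi(cy\ord y)$ is
not a character. Then the functions $g_k(y)=\chi(cy\sum_{j\in I_k}a_j\ord a_j)$ are
characters, so (\ref{mult}) holds.

\smallskip
3. \emph{Sufficiency.} Assume (I) and (II), and let $f$ be a ratio of nonvanishing
characteristic functions satisfying (\ref{mult}). We begin with the multiplicative finite
difference method, as in \cite{F}. Put $\Delta_xg(y)=g(y+x)/g(y)$. Fix $k$. Taking
differences in (\ref{gk}) successively along the kernels of $u$, $v$, and $u+c_lv$, $l\ne k$,
we find that all differences of $g_k$ of order $m+1$ equal $1$.

If $g:\Q_p\to\C^*$ is continuous, $g(0)=1$, and all its differences of order $d+1$ equal $1$,
then $g=\chi(P)$ for a polynomial $P$ over $\Q_p$ with $P(0)=0$. This is clear for $d=0$.
For $d\ge1$ the function $\Delta_{x_1}\cdots\Delta_{x_d}g$ does not depend on $y$ and is a
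character in each $x_l$. An integer factor can thus be moved from one $x_l$ to another. The
same follows for rational factors, and by continuity for $p$-adic ones. So this function
equals $\chi(cx_1\cdots x_d)$ for some $c$. We divide $g$ by $\chi(cy^d/d!)$ and use induction.
Note also that if $P$ is a polynomial in any number of variables and $\chi(P)\equiv1$, then
$P$ is bounded and hence constant.

Thus $g_k=\chi(P_k)$, where $P_k(y)=\sum_{d\ge1}z_{kd}y^d$. Only odd $d$ occur, because
$g_k(-y)=\overline{g_k(y)}$. The definition of $g_k$ gives
$\prod_{j\in I_l}g_k(a_jy)=\prod_{j\in I_k}g_l(a_jy)$, whence
$$
z_{kd}A_l(y^d)=z_{ld}A_k(y^d).
$$
For odd $d$ the function $y^d$ is admissible with $K=\Q_p$. So some $A_l(y^d)$ is nonzero,
and $z_{kd}=z_dA_k(y^d)$ with $z_d$ independent of $k$. Now (\ref{gk}) gives
$$
z_d\sum_j\big((a_ju+b_jv)^d-(a_ju)^d-(b_jv)^d\big)=0.
$$
By (I), $z_d=0$ for $d\ge3$. Dividing $f$ by $\chi(z_1y)$, we may assume that
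\begin{equation}\label{hom}
\prod_{j\in I_k}f(a_jy)=1,\quad y\in\Q_p,\ k=1,\dots,m.
\end{equation}
We have to deduce that $f=1$. Neither (\ref{hom}) nor (II) changes if all $a_j$ are multiplied
by the same power of $p$. So let $a_j=p^{e_j}w_j$ with $e_j\ge0$ and $w_j\in U$, and put
$e=\max e_j$.

\smallskip
4. We claim that \emph{if $\varphi:\Q_p\to\C$ is continuous, $\varphi(0)=0$, and all
$T_k\varphi$ vanish on $B_h$, then $\varphi$ vanishes on $B_{h+e}$.}

Let $\theta$ be a complex character of $U$, and put
$x_l=\int_U\varphi(p^lw)\overline{\theta(w)}dw$. Then $x_l\to0$ as $l\to\infty$. Let $S$ be the
shift $(x_l)\mapsto(x_{l+1})$ and $R_k(z)=\sum_{j\in I_k}\theta(w_j)z^{e_j}$. The operators
$R_k(S)$ annihilate $(x_l)_{l\ge h}$, and so does their greatest common divisor. By (II), the
$R_k$ have no common root with $0<|z|<1$. So this divisor has the form
$z^{e'}\prod(z-\zeta)$ with $e'\le e$ and all $|\zeta|\ge1$. For $|\zeta|\ge1$ the operator
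$S-\zeta$ is injective on sequences tending to zero. Hence $x_l=0$ for $l\ge h+e$. Since
$\theta$ is arbitrary, the claim follows.

\smallskip
5. The field $\Q_p$ is a disjoint union of open sets on each of which $f$ has a continuous
logarithm. So $f=e^{2\pi i\psi}$, where $\psi$ is continuous and $\psi(0)=0$. By (\ref{hom}), the
functions $T_k\psi$ are integer-valued. Hence they are locally constant and vanish near zero.
By item 4, $\psi$ vanishes near zero. For each $h$ there is an open subgroup $V\subset U$ such
that $T_k\psi(wy)=T_k\psi(y)$ for all $k$, $y\in B_h$, and $w\in V$. Item 4, applied to
$\psi(wy)-\psi(y)$, shows that $\psi$ is $V$-invariant on $B_{h+e}$. Thus $\psi$ is locally
constant.

Let $\Pi:\C\to\C$ be a $\Q$-linear map with kernel $\Q$. The function $\Pi\circ\psi$ is locally
constant and is annihilated by all $T_k$. By item 4 it is zero, i.e., $\psi$ takes rational
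values. In particular, $f(-y)=f(y)^{-1}$.

Suppose that $f\ne1$. Since $\Q/\Z=\bigoplus_\ell\Q_\ell/\Z_\ell$, some primary component of
$\psi$ modulo $\Z$ is a nonzero locally constant function $\Phi:\Q_p\to\Q_\ell/\Z_\ell$ such that
\begin{equation}\label{Phi}
\Phi(0)=0,\qquad\Phi(-y)=-\Phi(y),\qquad T_k\Phi=0,\quad k=1,\dots,m.
\end{equation}

6. We now construct an admissible function which contradicts (II). Let $\mathcal M$ be the
$\Z_\ell$-module of locally constant functions $\Q_p\to\Q_\ell/\Z_\ell$ vanishing at zero. For
nonzero $a\in\Z_p$ let $[a]$ be the operator $\varphi(y)\mapsto\varphi(ay)$. The restriction of an
element of $\mathcal M$ to a ball $B_h$ is annihilated by a power of $[p]$ and by a power of
$\ell$, and it is invariant under an open subgroup of $U$.

Let $\ell\ne p$. Choose $y_0$ with $\Phi(y_0)\ne0$ and a subgroup $V=1+p^l\Z_p$, $l\ge1$, such that
$\Phi$ is constant on $y_0V$. Replace $\Phi$ by its average over $V$. On each ball this is an
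average over a finite $p$-group, which makes sense because $p$ is invertible in $\Z_\ell$. The new
function is nonzero, belongs to $\mathcal M$, and satisfies (\ref{Phi}). The ring
$R=\Z_\ell[U/V][[X]]$ acts on the $V$-invariant elements of $\mathcal M$, with $X=[p]$. Put
$\mathfrak j=(\ell,X)$.

Let $\ell=p$. Write $U=W\times\gamma^{\Z_p}$, where $W$ is finite. The ring $R=\Z_p[W][[X,Y]]$ acts
on $\mathcal M$, with $X=[p]$ and $Y=[\gamma]-1$. Indeed, the restriction of an element of
$\mathcal M$ to a ball is annihilated by $p^l$ and by $(1+Y)^{p^l}-1$ for large $l$, and hence by a
power of $Y$. For $z\in\Z_p$ the series $(1+Y)^z$ acts as $[\gamma^z]$. Put $\mathfrak j=(p,X,Y)$.

In both cases we may regard $a\mapsto[a]$ as a continuous multiplicative map from
$\Z_p\setminus\{0\}$ to $R$. Let $\mathfrak a\subset R$ be the annihilator of $\Phi$. By (\ref{Phi}),
it contains $1+[-1]$ and all the sums $\sum_{j\in I_k}[a_j]$. It contains no power of $X$, since
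$[p]$ is injective on functions on $\Q_p$. Take the homomorphism $R\to K$ given by Lemma \ref{alg},
and let $\omega(a)$ be the image of $[a]$. We have $0<|\omega(p)|<1$, so $\omega$ extends to a
continuous multiplicative function on $\Q_p$ with $\omega(0)=0$. Moreover, $\omega(-1)=-1$ and all
$A_k(\omega)=0$. This contradicts (II). Hence $f=1$.

The last assertion of the theorem follows from the Vandermonde argument in the proof of
Theorem \ref{main}, because $y^d$ is admissible for odd $d$.
\end{proof}

\begin{remark}
Let $n=2$ and $m=1$. If $|a_1|_p\ne|a_2|_p$, then $|\omega(a_1)|\ne|\omega(a_2)|$ for every admissible
$\omega$, and (II) holds. If $|a_1|_p=|a_2|_p$, then (II) fails for $K=\mathbb F_2((X))$ and
$\omega(y)=X^{\ord y}$. This explains the dichotomy found in \cite[Theorem 3.2 and Proposition 3.4]{F}.

Let $n=3$ and $b_j=a_j$. For the coefficients $1,p,p^2$ the distributions are determined, since
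$1+z+z^2\ne0$ for $|z|<1$ in every $K$. For the coefficients $1,1,p$ we have
$A_1(\omega)=2+\omega(p)$. This cannot vanish if $K=\C$ or if $K$ has positive characteristic. It
does vanish for an admissible $\omega$ with values in a finite extension of $\Q_2$: put
$\omega(p)=-2$ and take on $U$ a character of finite order with $\omega(-1)=-1$. So for these
coefficients the distributions are not determined, whatever $p$ is.
\end{remark}

\section{Random variables with values in the field of integers modulo $p$, where $p\ne2$, and in
the discrete field of rational numbers}

Denote by $\Z(p)$ the field of integers modulo $p$.

\begin{theorem}\label{finite}
Let $p$ be an odd prime. The forms {\rm(\ref{forms})} over $\Z(p)$ determine the distributions up to
shift if and only if the following conditions hold:
\begin{enumerate}
\item $(M_d)$ holds in $\Z(p)$ for all odd $d$ with $3\le d\le p$;
\item there is no homomorphism $\omega:\Z(p)^*\to K^*$ with $A_1(\omega)=\dots=A_m(\omega)=0$ such
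that either $K=\C$ and $\omega(-1)=1$, or $K$ is a finite field of characteristic different from $p$
and $\omega(-1)=-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Every function $f:\Z(p)\to\C^*$ with $f(0)=1$ and $f(-y)=\overline{f(y)}$ is a ratio of
nonvanishing characteristic functions. Indeed, put $\hat\mu(y)=\delta$ for $y\ne0$ and
$\hat\nu=f\hat\mu$, with $\delta>0$ small. Relations (\ref{ends}) and (\ref{mult}) are derived as
before. For functions $\varphi$ vanishing at zero put
$$
\Lambda\varphi(u,v)=\sum_{j=1}^n\big(\varphi(a_ju+b_jv)-\varphi(a_ju)-\varphi(b_jv)\big).
$$
Let $H$ be the group of odd solutions of $\Lambda\varphi=0$ with values in $\R/\Z$. It contains the
group $H_0$ of additive functions, which has order $p$. Separating the modulus and the argument of
$f$, we see that the distributions are determined if and only if $\Lambda\varphi=0$ has no nonzero
even real solution and $H=H_0$.

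\smallskip
2. Let $\varphi$ take values in a field of characteristic different from $p$. We have
$$
\Lambda\varphi(u,v)=\sum_k\big(T_k\varphi(u+c_kv)-T_k\varphi(u)-T_k\varphi(c_kv)\big).
$$
If $\Lambda\varphi=0$, summation over the line $u+c_kv=y$ shows that $pT_k\varphi(y)$ does not depend
on $y$. Hence $\Lambda\varphi=0$ is equivalent to $T_k\varphi=0$ for all $k$.

The existence of a nonzero even (odd) solution of this linear system is not affected by an extension
of the field. Over an algebraically closed field, a nonzero space of even (odd) solutions contains a
common eigenvector of the dilations. Such a vector is a multiple of a multiplicative function
$\omega$, and $T_k\omega=A_k(\omega)\omega$. Thus (II) holds if and only if there is no nonzero even
real solution and $H$ has no element of prime order $\ell\ne p$. In particular, (II) is necessary.
Assume it from now on. Then $H$, being a closed subgroup of a torus, is a finite $p$-group.

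\smallskip
3. The elements of $H$ annihilated by $p$ are the functions $P(y)/p$, where $P$ is an odd polynomial
over $\Z(p)$ of degree at most $p-2$ and $\Lambda P=0$. A polynomial of degree less than $p$ in each
variable vanishes on $\Z(p)^2$ only if all its coefficients vanish. Also, $p$ does not divide
$\binom dh$ for $d<p$. Hence all these elements lie in $H_0$ if and only if $(M_d)$ holds for all odd
$d$ with $3\le d\le p-2$.

Assume this too. Then $H$ is cyclic, and $H\ne H_0$ if and only if some $\varphi\in H$ satisfies
$p\varphi(y)=y/p$. The residue of $y^p$ modulo $p^2$ depends only on $y$ modulo $p$, and
$y^p\equiv y\pmod p$. So the odd functions with $p\varphi(y)=y/p$ are exactly the functions
$\varphi(y)=y^p/p^2+P(y)/p$, where $P$ is an odd polynomial of degree at most $p-2$. For them
$\Lambda\varphi=0$ means that
$$
\sum_{h=1}^{p-1}\frac1p\binom ph\Big(\sum_ja_j^{p-h}b_j^h\Big)u^{p-h}v^h+\Lambda P(u,v)=0
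\quad\text{on }\Z(p)^2.
$$
The integers $\frac1p\binom ph$ are prime to $p$, and $\Lambda P$ has total degree less than $p$.
So this identity is impossible if $(M_p)$ holds. If $(M_p)$ fails, it holds with $P=0$.
\end{proof}

Finally, consider $\Q$ with the discrete topology. As in \cite{F}, the characteristic function of a
distribution on $\Q$ is defined on the compact character group of $\Q$, and it is assumed not to
vanish on this whole group. In this case only the obvious obstruction remains.

\begin{theorem}\label{rational}
The forms {\rm(\ref{forms})} over the discrete field $\Q$ determine the distributions up to shift if
and only if the list $(-a_1,-b_1),\dots,(-a_n,-b_n)$ is not a permutation of the list
$(a_1,b_1),\dots,(a_n,b_n)$.
\end{theorem}

\begin{proof}
1. If one list is a permutation of the other, the distribution of $(L_1,L_2)$ does not change when
$\xi_1,\dots,\xi_n$ are replaced by $-\xi_1,\dots,-\xi_n$. As in \cite[Remark 2.3]{F}, a Poisson
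distribution gives a counterexample.

\smallskip
2. Suppose that it is not a permutation, and take two collections with the same joint distribution of
the forms. Regard the variables as real-valued. Their ordinary characteristic functions are almost
periodic. They are bounded away from zero, because the character group of $\Q$ is compact. So the ratio
$f$ corresponding to $\xi_1$ has both properties as well. By Bohr's theorem, see \cite{JT}, an almost
periodic function with $\inf|f|>0$ has the form $f(y)=\exp(ix_0y+\psi(y))$, where $x_0$ is real and
$\psi$ is almost periodic. We take $\psi(0)=0$.

Equation (\ref{mult}) gives $\Lambda\psi=0$ on $\R^2$. Taking finite differences as in item 3 of the
proof of Theorem \ref{padic}, we find that each $T_k\psi$ is a polynomial. It is bounded and vanishes
at zero, so $T_k\psi=0$. The even part $\psi_0$ and the odd part $\psi_1$ of $\psi$ therefore satisfy
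$$
\sum_{j\in I_k}(\sgn a_j)^\eps\psi_\eps(|a_j|y)=0,\quad k=1,\dots,m.
$$
Collect the terms with equal $|a_j|$. For $\eps=0$ they do not cancel. For $\eps=1$, by our assumption,
they do not all cancel for at least one $k$. Thus each $\psi_\eps$ satisfies an equation
$\sum_l\kappa_l\psi_\eps(\gamma_ly)=0$, where the sum is nonempty, the $\gamma_l>0$ are distinct, and
$\kappa_l\ne0$.

The Bohr--Fourier coefficients $\beta(x)$ of $\psi_\eps$ are square summable and satisfy
$\sum_l\kappa_l\beta(x/\gamma_l)=0$. The multiplicative group $\Gamma$ generated by the $\gamma_l$ is
free Abelian of finite rank. For $x\ne0$ the function $\gamma\mapsto\beta(x\gamma)$ belongs to
$\ell^2(\Gamma)$, and the product of its Fourier transform with a nonzero trigonometric polynomial is
zero. Such a polynomial is nonzero almost everywhere, so $\beta(x)=0$. Hence $\psi_\eps$ is constant,
and $\psi=0$.

Thus $f(y)=e^{ix_0y}$. By (\ref{ends}), all the distributions of the second collection are shifts of
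those of the first. The shifts are rational, since all the distributions are concentrated on $\Q$.
\end{proof}

The question posed at the end of \cite{F} concerns an arbitrary second countable locally compact
Abelian group, with continuous endomorphisms as coefficients. We do not settle it in that generality:
our proofs use the fact that the coefficients commute. It would be interesting to know what replaces
condition (II) of Theorem \ref{main} for noncommuting matrix coefficients on $\R^2$.

\end{document}
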